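# Beyond the VCG Mechanism in Random D2D Networks: The Cost of Truthful Relay Selection and Its Dependence on the Path Loss Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station (BS) must serve $n$ destination nodes and can hire from $n+k$ relay nodes, where $1\le k\le n$. The nodes are placed independently and uniformly on a flat torus of area $n$, and the relays' positions are private. A link of length $d$ costs its relay $d^p$, where $p\ge2$ is the path loss exponent; there is no fading. The BS may also serve a destination itself, at cost $n^{p/2}$. Let $L=\min(n/k,\sqrt n)$. The expected minimum cost per destination is of order $(\log 2L)^{p/2}$. We prove that the expected payment of the Vickrey-Clarke-Groves (VCG) auction is larger by at least a power of $L$. For $p=2$ this is unavoidable: every truthful, individually rational auction spends $\Omega(L)$ per destination. Moreover, the VCG auction then pays $(1+o(1))\,n/(\pi k)$ per destination, for all $k\in[\sqrt n,n]$ outside a set of vanishing logarithmic density. For each $p>2$, in contrast, we give a randomized auction that is truthful in expectation and individually rational, and whose expected outlay is within a constant factor of the expected minimum cost.

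## 1 Introduction

In Device-to-Device (D2D) relaying, a BS pays some of its users to forward data to users with poor channels. Aditya, Pancholi, Priyanka and Kasbekar [1] model the selection of these relays as a reverse auction. They propose alternatives to the VCG auction and compare the resulting BS utilities by simulation, placing nodes at random and varying the number of relays. Two questions underlie that comparison. How much does the VCG auction pay in a random network? Can another truthful auction pay much less?

In this paper, we address both questions in the constant data rate scenario of [1], with pure path loss of exponent $p\ge2$ on a torus. Since the BS obtains channel state information from the users, we treat each relay's position as private. With $n$ destinations, $1\le k\le n$ spare relays and $L=\min(n/k,\sqrt n)$, we prove the following statements about expected costs and payments.

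1. *The VCG auction overpays by a factor polynomial in $L$, for every $p\ge2$* (Theorem 2). This also holds in the information model of [1], with public channels and private power valuations, when the valuations are i.i.d. in a fixed range $[1,\bar\alpha]$.
2. *For $p=2$, every truthful, individually rational auction spends $\Omega(L)$ per destination* (Theorem 1), although the minimum cost is $\Theta(\log 2L)$. Randomization and Bayesian incentive constraints do not remove this gap.
3. *For $p=2$, the total VCG payment is $(1+o(1))\,n^2/(\pi k)$* for almost all $k\in[\sqrt n,n]$, in the sense of logarithmic density (Theorem 3).
4. *For $p>2$, an auction that is truthful in expectation spends only a constant multiple of the minimum cost* (Theorems 4 and 5). The constant depends only on $p$. The auction uses no prior, and its outlay includes the cost of any destinations that the BS serves itself.

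The length $L$ has a simple meaning. A region of side $\ell$ has about $k\ell^2/n$ spare relays on average, but its counts fluctuate by about $\ell$. Shortages therefore occur on all scales up to $L$. The VCG auction attracts relays towards a shortage through prices that rise across the whole region. Our auction instead gives each relay a lottery over destinations that is cheapest to serve from the position it reported. For $p>2$, such lotteries can move supply in any direction without any price gradient. For $p=2$, they have zero mean displacement.

Section 2 reviews related work and Section 3 gives the model. Section 4 analyses the VCG auction and proves the general lower bound. Section 5 presents the proposed auction, Section 6 compares the two, and Section 7 concludes.

## 2 Related Work

The order of the minimum cost of matching two equally large random point sets in the plane was found by Ajtai, Komlós and Tusnády [2]. For $p=2$, the leading constant was predicted in [3] and proved by Ambrosio, Stra and Trevisan [4]. The effect of excess supply is studied in [5], [6]. These works concern the cost of the matching. In contrast, we study the payments needed to obtain a matching from strategic nodes.

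Worst-case overpayment in reverse auctions is studied in [7]. Average VCG payments are computed in [8], [9] for independent edge costs, where in several problems they are about twice the cost. Competitive prices in random assignment markets are analysed in [10], [11]. These models do not have the spatial shortages that drive our results. We know of no earlier determination of payments in the planar model.

Several ideas below come from earlier work. Integrating the envelope formula by parts is standard in multidimensional screening [12]. Lotteries are known to reduce information rents on the Hotelling line [13]. For $p=2$, our balance condition is the martingale condition of [14]. The obstacle problem in Lemma 3 is a continuum version of the divisible sandpile [15]. The fact that one long edge of an optimal transport forces many others is the principle behind [16].

## 3 Network Model and Problem Formulation

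### 3.1 Network Model

The cell is the torus $T=\mathbb R^2/(\sqrt n\,\mathbb Z)^2$. For $x,y\in T$, we write $y-x$ for a shortest vector from $x$ to $y$. There are $n$ destinations at public positions $y_j$ and $R=n+k$ relays at positions $x_i$. Unless stated otherwise, all positions are independent and uniform, and $0\le k\le n$. We put $L=\min(n/k,\sqrt n)$, with $L=\sqrt n$ for $k=0$.

All destinations request the same data rate. To deliver it to destination $j$, relay $i$ needs power $|y_j-x_i|^p$ and incurs cost $\alpha_i|y_j-x_i|^p$. We take $\alpha_i=1$ except in Theorem 2 and Remark 2. Fading, processing power, power caps and interference costs are not modelled.

A relay serves at most one destination. The BS serves any remaining destination directly at cost $H=n^{p/2}$, which exceeds $|y-x|^p$ for all $x,y\in T$.

### 3.2 Game Formulation

Each relay reports a position. The auction then chooses, possibly at random, an assignment and payments. All rules are assumed measurable. An assigned relay must deliver the requested rate from its true position.

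The utility $u_i$ of relay $i$ is its payment minus its true cost, averaged over the auction's random choices. An auction is *truthful* if the true report maximizes $u_i$ whatever the others report. For a randomized auction, this is truthfulness in expectation. An auction is *individually rational* (IR) if the true report always gives $u_i\ge0$.

The revenue of the BS is fixed, so it wishes to minimize its *outlay*, the sum of its payments and its direct service costs. Averaged over the auction's choices,

$$\text{outlay}=\mathrm{Rent}+\mathrm{Cost},$$

where $\mathrm{Rent}=\sum_i u_i$, and $\mathrm{Cost}$ is the total cost of links and direct service.

Let $\mathrm{OPT}$ be the minimum cost of assigning distinct relays to all destinations, and let $V(k)=\mathbb E\,\mathrm{OPT}$. Under truthful reports, an IR auction has outlay at least $\mathrm{OPT}$.

### 3.3 Notation and Known Results

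The letters $c,C$ denote positive constants that depend only on $p$, and on $\bar\alpha$ where it appears. A destination has no relay within distance $1/4$ with probability at least $1-\pi/8$, so

$$V(k)\ge cn.\tag{1}$$

We use three known results.

* **(F1)** [2], see also [17]. Fix $q\ge1$. For two independent uniform samples of $N$ points in a square of side $s$, the expected minimum over perfect matchings of $\sum|x-y|^q$ is at most $C_qN\,(s^2\log(2N)/N)^{q/2}$.
* **(F2)** [4]. For $p=2$, in our normalization of the torus, $V(0)=(1+o(1))\,n\log n/(2\pi)$.
* **(F3)** [18]. Relays are substitutes: the decrease in $\mathrm{OPT}$ from adding a relay does not grow when another relay is added first.

## 4 Reverse Auctions Based on the VCG Mechanism

### 4.1 Review and Application to Our Model

For $k\ge1$, the VCG auction selects a minimum-cost assignment. It pays relay $i$ its reported cost plus $\mathrm{OPT}_{-i}-\mathrm{OPT}$, where $\mathrm{OPT}_{-i}$ is the optimum without $i$. It is truthful and IR. By symmetry, the expected utility $u(k)$ of a relay and the expected total payment $\Pi(k)$ satisfy

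$$u(k)=V(k-1)-V(k),\qquad \Pi(k)=V(k)+(n+k)\,u(k).\tag{2}$$

By (F3), $u(k)$ is nonincreasing in $k$.

**Lemma 1.** *For $p\ge2$ and $0\le k\le n$, we have $V(k)\le Cn(\log 2L)^{p/2}$.*

*Proof.* Call a dyadic square *supplied* if it contains at least as many relays as destinations. Starting from $T$, subdivide a square whenever its side exceeds $L$ and all four children are supplied. The final squares are supplied and have sides greater than $L/2$.

Let $Q$ have side $s\ge1/2$ and contain $N$ destinations. Let $M_Q$ be the minimum cost of matching them to the $N$ lowest-numbered relays in $Q$, with $M_Q=0$ if $Q$ is not supplied. Condition on which nodes lie in $Q$. For $N\ge1$, Cauchy-Schwarz and (F1) with $q=2p$ bound the conditional mean of $M_Q^2$ by $CN^2(s^2\log(2N)/N)^p$. Since $N$ is binomial with mean $s^2$, Chernoff's bound gives

$$\mathbb E M_Q^2\le Cs^4\log^p(2+s).$$

If $s>L$, then $L=n/k$. In each child of $Q$, the excess of relays has mean $s^2/(4L)$ and variance at most $s^2$. By Bernstein's inequality, $Q$ is final with probability at most $4e^{-cs^2/L^2}$. There are $n/s^2$ squares of side $s$, so Cauchy-Schwarz gives

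$$V(k)\le Cn\sum_{\text{dyadic sides }s>L/2}e^{-cs^2/L^2}\log^{p/2}(2+s)\le Cn(\log 2L)^{p/2}.\qquad\blacksquare$$

### 4.2 A Limitation of Every Truthful Auction When $p=2$

**Lemma 2.** *Let $p=2$ and consider a truthful, IR auction. Let $f(z)=f(z;x,y)\ge0$ be a function on $T$ that may depend on the configuration, smoothly in $(z,x)$ and measurably in $y$. Suppose that, for constants $b,B>0$:*

* *$f\le Bn$, and the Hessian of $f$ in $z$ is at most $2BI$;*
* *for each $i$, the vector field $x_i\mapsto(\nabla_zf)(x_i;x,y)$ has divergence at least $-2b$.*

*Then*

$$\mathbb E\Big[\sum_jf(y_j)-\sum_if(x_i)\Big]\le b\,\mathbb E\,\mathrm{Rent}+B\,\mathbb E\,\mathrm{Cost}.\tag{3}$$

*Proof.* Let $q_{ij}$ be the probability that relay $i$ serves destination $j$. Fix all positions other than $x_i$, and regard the truthful utility $u_i$ as a function of $x_i$. A relay at $x'$ could report $x_i$, so

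$$u_i(x')\ge u_i(x_i)+\sum_jq_{ij}\big(|y_j-x_i|^2-|y_j-x'|^2\big),$$

with equality at $x'=x_i$. Hence $u_i$ is Lipschitz, and almost everywhere

$$\nabla u_i(x_i)=2\sum_jq_{ij}(y_j-x_i).\tag{4}$$

If $i$ serves $j$, then $f(y_j)\le f(x_i)+\nabla_z f(x_i)\cdot(y_j-x_i)+B|y_j-x_i|^2$. If $j$ is served directly, then $f(y_j)\le BH$. Sum these bounds and average over the auction's choices. Using $f\ge0$ and (4), we get

$$\sum_jf(y_j)-\sum_if(x_i)\le\frac12\sum_i\nabla_z f(x_i)\cdot\nabla u_i(x_i)+B\,\mathrm{Cost}.$$

Integrate the $i$-th term by parts over the uniform position $x_i$. Since $u_i\ge0$, its expectation is at most $b\,\mathbb Eu_i$. $\blacksquare$

Let $\mathcal F$ be the set of smooth functions $\varphi\ge0$ with compact support in $(0,1)^2$ and $\Delta\varphi\ge-2$. For a square $Q$ with side $\ell$ and lower left corner $z_Q$, put $\varphi_Q(z)=\varphi((z-z_Q)/\ell)$.

**Theorem 1.** *Let $p=2$ and $0\le k\le n$. Every truthful, IR auction has expected outlay at least $cnL$. This remains true if both properties are required only on average over the other relays' positions, given the destinations.*

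*Proof.* Fix a nonzero $\varphi\in\mathcal F$, and tile $T$ by squares of side $\ell\ge1$. Put

$$Z_Q=\sum_j\varphi_Q(y_j)-\ell^2\!\int\varphi,\qquad f=\ell^2\sum_Q\mathbf 1\{Z_Q\ge0\}\,\varphi_Q .$$

Lemma 2 applies with $b=1$ and a constant $B$.

The variable $Z_Q$ has mean zero, variance at least $c\ell^2$ and fourth moment at most $C\ell^4$. By Hölder's inequality, $\mathbb E\max(Z_Q,0)\ge c\ell$. The relays are independent of the destinations, and $k/n\le1/L$. Hence the left side of (3) is at least

$$n\,(c\ell-C\ell^2/L).$$

Choose $\ell\in[c_0L/2,c_0L]$ with $\sqrt n/\ell$ an integer, where $c_0$ is a small constant. This proves the bound when $c_0L\ge2$. Otherwise it follows from (1).

This $f$ does not depend on the relays. So the proof of Lemma 2 also works with $u_i$ and $q_{ij}$ averaged over the other relays, which gives the last claim. $\blacksquare$

### 4.3 Limitations of the VCG Auction for Every Exponent

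**Theorem 2.** *Let $p\ge2$ and $1\le k\le n$. Let the $\alpha_i$ be i.i.d. in $[1,\bar\alpha]$ and independent of the positions. There is $\theta=\theta(p,\bar\alpha)>0$ such that*

$$cn(\log 2L)^{p/2}\le V(k)\le Cn(\log 2L)^{p/2},\qquad \Pi(k)\ge cL^{\theta}\,V(k).$$

*Proof.* The valuations change $V(k)$ by a factor of at most $\bar\alpha$, so for the first claim we may take $\alpha_i=1$. The upper bound is Lemma 1.

For the lower bound, first let $p=2$. Apply Theorem 1 to the VCG auction with $m$ spare relays. By (2) and Lemma 1,

$$u(m)\ge cn/m-C\log(2n/m)\qquad(\sqrt n\le m\le n).$$

Summing over $\max(k,\sqrt n)<m\le n$ gives $V(k)\ge cn\log L-Cn$. Together with (1), this gives $V(k)\ge cn\log 2L$. The case $p>2$ follows by Jensen's inequality.

For the second claim, let $k'=\lceil n/L^\theta\rceil$. If $\theta$ is small and $L$ is large, the first claim gives $V(k')\le V(k)/2$. In particular $k'>k$. Since $u$ is nonincreasing,

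$$V(k)/2\le V(k)-V(k')\le k'u(k).$$

Hence $\Pi(k)\ge nu(k)\ge L^\theta V(k)/4$. For bounded $L$, use $\Pi(k)\ge V(k)$. $\blacksquare$

### 4.4 The Leading Constant When $p=2$

**Theorem 3.** *Let $p=2$.*

1. *If $k/\sqrt n\to\infty$ and $k/n\to0$, then $\Pi(k)\ge(1-o(1))\,n^2/(\pi k)$.*
2. *This bound is attained at almost every scale: as $n\to\infty$,*
$$\frac1{\log n}\sum_{\sqrt n\le k\le n}\frac1k\,\Big|\frac{k\,\Pi(k)}{n^2}-\frac1\pi\Big|\longrightarrow0 .$$
3. *For every $1\le k\le n$, we have $\Pi(k)\le Cn^2\log(2n)/k$.*

The proof optimizes the test function in Lemma 2. Let $W$ be standard white noise on $(0,1)^2$. For $A>0$, define

$$S(A)=\sup_{\text{finite }\{\varphi^a\}\subset\mathcal F}\ \mathbb E\max_a\Big[\sqrt2\,W(\varphi^a)-A\!\int\varphi^a\Big].$$

**Lemma 3.** $\sup_{A>0}A\,S(A)\ge1/\pi$.

*Proof.* Let $\zeta$ be the projection of $\sqrt2W$ onto the periodic Fourier modes $m\in\mathbb Z^2$ with $0<|m|\le N$. By conditional Jensen and monotone convergence,

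$$S(A)\ge\mathbb E\sup_{\varphi\in\mathcal F}\int\varphi\,(\zeta-A).\tag{5}$$

Consider the obstacle problem

$$\Psi(A)=\max\Big\{\int(\zeta-A)v-\tfrac14\int|\nabla v|^2\ :\ v\in H_0^1((0,1)^2),\ v\ge0\Big\}.$$

Its maximizer $v_A$ is continuous and satisfies $-\frac12\Delta v_A=\zeta-A$ on the open set $\Omega=\{v_A>0\}$ [19]. Also $v_A\in H^1_0(\Omega)$.

*Step 1: the supremum in (5) is at least $\int v_A$.* Let $\tau$ minimize $J(w)=\int(\frac12|\nabla w|^2-2w)$ over $H_0^1(\Omega)$, and extend it by zero. Then $\tau\ge0$ and $-\Delta\tau=2$ in $\Omega$. Testing the two equations against each other gives

$$\int\tau(\zeta-A)=\tfrac12\int\nabla\tau\cdot\nabla v_A=\int v_A.$$

For $t>0$ and any test function $\psi\ge0$ on $\mathbb R^2$, we have $J(\tau-t\psi)\ge J((\tau-t\psi)_+)\ge J(\tau)$. Thus $\Delta\tau\ge-2$ on $\mathbb R^2$ in the sense of distributions. Let $z_0$ be the centre of the square. Replace $\tau$ by $r^2\tau(z_0+(z-z_0)/r)$ with $r<1$, and mollify. This gives members of $\mathcal F$ that approximate $\tau$ in $L^2$, which proves the step.

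The function $\Psi$ is convex, and $-\int v_A$ is a subgradient at $A$. Therefore

$$\int_1^{N\log N}S(A)\,dA\ge\mathbb E\Psi(1)-\mathbb E\Psi(N\log N).\tag{6}$$

*Step 2: the right side of (6).* Poincaré's inequality gives $\Psi(A)\le C\int(\zeta-A)_+^2$. Each $\zeta(z)$ is centred Gaussian with variance $O(N^2)$, so $\mathbb E\Psi(N\log N)\to0$.

Let $v_*=2(-\Delta)^{-1}\zeta$, taken periodic with mean zero. At every point, $\mathbb E[\zeta v_*]=2G$ and $\frac14\mathbb E|\nabla v_*|^2=G$, where

$$G=\sum_{0<|m|\le N}\frac{2}{4\pi^2|m|^2}=\frac{\log N}{\pi}+O(1).$$

Also $\mathbb Ev_*^2=O(1)$. Put $M=\|v_*\|_\infty$. The Gagliardo-Nirenberg inequality $M^2\le C\|v_*\|_4\|\nabla v_*\|_4$ gives $\mathbb EM^2=O(\sqrt G)$.

Fix a smooth cutoff $0\le\chi\le1$ with compact support in the open square, and use $v=\chi(v_*+M)$ in the definition of $\Psi(1)$. We have $0\le v\le2M$ and $|\nabla v|\le|\nabla v_*|+2M|\nabla\chi|$, and $\int\chi\zeta$ has bounded variance. So every term containing $M$ has expectation $o(G)$, and

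$$\mathbb E\Psi(1)\ge\Big(2\int\chi-1-o(1)\Big)G.$$

If $AS(A)\le s$ for all $A$, the left side of (6) is at most $s\log(N\log N)$. Letting $N\to\infty$ and then $\int\chi\to1$ gives $s\ge1/\pi$. $\blacksquare$

*Proof of Theorem 3.* 1) Fix $\eta>0$. By Lemma 3, choose $A$ and $\varphi^1,\dots,\varphi^m\in\mathcal F$ with

$$A\,\mathbb E\max_a\Big[\sqrt2\,W(\varphi^a)-A\!\int\varphi^a\Big]\ge\frac1\pi-\eta.$$

Tile $T$ by squares of side $\ell=(1+o(1))An/k$. This is possible because $k/\sqrt n\to\infty$. We have $\ell\to\infty$ and $\ell^2/n\to0$. For each square, put

$$Z_Q^a=\frac1\ell\Big(\sum_j\varphi_Q^a(y_j)-\sum_i\varphi_Q^a(x_i)\Big).$$

By the central limit theorem, $(Z_Q^a)_a$ converges in law to $(\sqrt2W(\varphi^a)-A\int\varphi^a)_a$. Its second moments are bounded, so the expected maximum converges too.

Fix $t>0$ with $At\log m\le\eta$. Let the weights $w_Q^a$ be proportional to $\exp(Z_Q^a/t)$, with $\sum_aw_Q^a=1$. Then $\sum_aw_Q^aZ_Q^a\ge\max_aZ_Q^a-t\log m$. Take

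$$f=\ell^2\sum_{Q,a}w_Q^a\,\varphi_Q^a.$$

The left side of (3) equals $n\ell\,\mathbb E\sum_aw_Q^aZ_Q^a$, which is at least $(1/\pi-2\eta-o(1))\,n^2/k$.

We have $\Delta_zf\ge-2$. Moreover, $\nabla_{x_i}w_Q^a=O(\ell^{-2})$ and $\ell^2\nabla\varphi^a_Q=O(\ell)$. So Lemma 2 applies with $b=1+O(1/\ell)$, and with $B$ independent of $n$ and $k$. For the VCG auction, $\mathbb E\,\mathrm{Cost}=V(k)=o(n^2/k)$ by Lemma 1. Since $\eta$ is arbitrary, part 1 follows.

2) Put $a_k=k\Pi(k)/n^2$. Lemma 1 gives $\sum_{k=0}^nV(k)\le Cn^2$, and summation by parts then gives $\sum_{k=1}^n ku(k)\le Cn^2$. By (2) and (F2),

$$\sum_{\sqrt n\le k\le n}\frac{a_k}k\le\frac{V(0)}n+O(1)=\frac1\pi\sum_{\sqrt n\le k\le n}\frac1k+o(\log n).$$

By part 1, for each $\eta>0$ there is $K$ such that $a_k\ge1/\pi-\eta$ whenever $K\sqrt n\le k\le n/K$. Hence the sum of $(1/\pi-a_k)_+/k$ over $\sqrt n\le k\le n$ is $o(\log n)$. Now use $|a_k-1/\pi|=(a_k-1/\pi)+2(1/\pi-a_k)_+$.

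3) Since $u$ is nonincreasing, $u(k)\le V(0)/k$. Apply (2) and Lemma 1. $\blacksquare$

## 5 Proposed Reverse Auction

### 5.1 The Balanced Lottery Auction

Let $g(v)=|v|^{p-2}v$, so that $pg$ is the gradient of $|v|^p$. Given reports $x_i$, call a nonnegative matrix $(q_{ij})$ a *balanced plan* if:

* its row and column sums are at most 1;
* $q_{ij}=0$ whenever $|y_j-x_i|>\sqrt n/8$;
* for every relay $i$,

$$\sum_jq_{ij}\,g(y_j-x_i)=0.\tag{7}$$

The zero matrix is always a balanced plan. The auction is shown in Fig. 1.

> 1. Collect the reports $x_i$.
> 2. Find a balanced plan that minimizes $\sum_{i,j}q_{ij}|y_j-x_i|^p+H\big(n-\sum_{i,j}q_{ij}\big)$.
> 3. Draw a matching that contains each pair $(i,j)$ with probability $q_{ij}$.
> 4. If relay $i$ is matched to $j$, pay it $|y_j-x_i|^p$. Pay unmatched relays nothing, and serve unmatched destinations directly.
>
> **Fig. 1.** The balanced lottery auction.

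**Remark 1.** Step 2 is a linear program with at most $Rn$ nonnegative variables and $3R+n$ constraints. Step 3 is a Birkhoff-von Neumann decomposition. Both take polynomial time when the coefficients are rational.

**Theorem 4.** *For $p\ge2$, the auction in Fig. 1 is truthful in expectation and IR. A truthful relay is reimbursed exactly in every outcome, and no coalition can raise its total expected utility by misreporting.*

*Proof.* Exact reimbursement is immediate from step 4. Suppose that relay $i$ is at $z$ and reports $x_i$. Whatever the others report, its utility is

$$\sum_jq_{ij}\big(|y_j-x_i|^p-|y_j-z|^p\big).$$

If $|z-x_i|>\sqrt n/4$, every term is nonpositive. Otherwise, all distances involved are below $\sqrt n/2$ and can be computed in the plane. There, the function $z\mapsto\sum_jq_{ij}|y_j-z|^p$ is convex, and its gradient vanishes at $x_i$ by (7). So under any reports, each relay's utility is at most zero, which is its truthful utility. $\blacksquare$

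### 5.2 Construction of Balanced Plans

The next lemma is where $p>2$ is needed. In formulas we identify a node with its position.

**Lemma 4.** *For each $p>2$ there is $\delta\in(0,1/32]$ with the following property. Suppose that:*

* *$\lambda$ is a measure on $T$ with density in $[1-\delta,1+\delta]$;*
* *$X$ and $Y$ map $T$ to $n$ of the relays and to the destinations, respectively, and each of these nodes has a preimage of $\lambda$-measure 1;*
* *$\rho:T\to(0,\sqrt n/16]$ is $\delta$-Lipschitz, and $|X(z)-z|\le\delta\rho(z)$ and $|Y(z)-z|\le\delta\rho(z)$ for all $z$.*

*Then some balanced plan has all column sums equal to 1, uses only links of length at most $2\max\rho$, and costs at most $2^p\int\rho^p\,d\lambda$.*

*Proof.* Constants in this proof do not depend on $\delta$.

*Step 1: linear independence.* Let $e=(1,0)$ and

$$F(v)=\big(1,\ g(v),\ g(v-e/4)\big)\in\mathbb R^5.$$

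We claim that the matrix $\Gamma=\int_{|v|\le1/4}FF^{\mathsf T}dv$ is invertible.

Suppose that $a_0+a\cdot g(v)+b\cdot g(v-e/4)=0$ on the disc. The left side is real-analytic away from two points, so it vanishes on the whole plane. Put $v=t\omega$ with $|\omega|=1$, and let $t\to\infty$. The terms of order $t^{p-1}$ give $b=-a$. Since $p>2$, the terms of order $t^{p-2}$ dominate $a_0$. They give

$$a\cdot e+(p-2)(a\cdot\omega)(e\cdot\omega)=0\quad\text{for all unit vectors }\omega.$$

Taking $\omega=e$ yields $a\cdot e=0$, and then $a=0$. Hence $b=0$ and $a_0=0$, which proves the claim.

*Step 2: an almost balanced coupling.* Define the symmetric kernel

$$K(z,w)=\frac{\mathbf 1\{|z-w|\le\min(\rho(z),\rho(w))\}}{4\rho(z)\rho(w)}.$$

Its row integrals with respect to $\lambda$ are $\pi/4+O(\delta)<1$. Let $\kappa_0$ be the measure $K(z,w)\lambda(dz)\lambda(dw)$, with the missing mass of each row placed at $w=z$. Both marginals of $\kappa_0$ equal $\lambda$. Write $\kappa_0(z,\cdot)$ for its row at $z$, and put

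$$m(z)=\int g\big(Y(w)-X(z)\big)\,\kappa_0(z,dw).$$

On the support of $\kappa_0$, the vector $Y(w)-X(z)$ is within $3\delta\rho(z)$ of $w-z$. The row at $z$ is within $O(\delta)$, in total variation, of a measure on the disc of radius $\rho(z)$ that is symmetric about $z$. Since $g$ is odd, homogeneous and locally Lipschitz,

$$|m(z)|\le C\delta\rho(z)^{p-1}.\tag{8}$$

*Step 3: an exchange that cancels $m(z)$.* Fix $z$ and write $\rho=\rho(z)$. Its partner is $z'=\Phi(z):=z+\rho(z)e/4$. Let $B_z$ be the disc of radius $\rho/4$ about $z$. For small $\delta$,

$$K(z,w)\ge\frac1{5\rho^2}\quad\text{and}\quad K(z',w)\ge\frac1{5\rho^2}\qquad(w\in B_z).\tag{9}$$

For $w\in B_z$, define

$$F_z(w)=\Big(1,\ g\Big(\frac{Y(w)-X(z)}\rho\Big),\ g\Big(\frac{Y(w)-X(z')}\rho\Big)\Big).$$

This vector is within $O(\delta)$ of $F((w-z)/\rho)$. Therefore $\Gamma_z=\rho^{-2}\int_{B_z}F_zF_z^{\mathsf T}d\lambda$ equals $\Gamma+O(\delta)$, and it has a bounded inverse for small $\delta$. Put

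$$\sigma_z(w)=\rho^{-2}\,\mathbf 1_{B_z}(w)\,F_z(w)^{\mathsf T}\,\Gamma_z^{-1}\big(0,\ -\rho^{1-p}m(z),\ 0\big)^{\mathsf T}.$$

By (8), $|\sigma_z|\le C\delta\rho^{-2}$. By construction,

$$\int\sigma_z\,d\lambda=0,\qquad\int\sigma_z\,g(Y-X(z))\,d\lambda=-m(z),\qquad\int\sigma_z\,g(Y-X(z'))\,d\lambda=0.\tag{10}$$

*Step 4: all exchanges at once.* Let $\Sigma=\sigma_z(w)\lambda(dz)\lambda(dw)$. Let $\Sigma'$ be its image under $(z,w)\mapsto(\Phi(z),w)$, and put

$$\kappa=\kappa_0+\Sigma-\Sigma'.$$

The map $\Phi$ is the identity plus a $\delta/4$-Lipschitz map. So it is a bijection of $T$, and for small $\delta$ it sends $\lambda$ to a measure bounded by $2\lambda$. By (9), the densities of $\Sigma$ and $\Sigma'$ with respect to $\lambda\otimes\lambda$ are at most $C\delta K$ in absolute value. For small $\delta$, it follows that $\kappa\ge0$ and that $\kappa$ is supported where $|z-w|\le\rho(z)$.

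By (10), the first marginals of $\Sigma$ and $\Sigma'$ vanish. Their second marginals coincide. So both marginals of $\kappa$ equal $\lambda$. Also by (10), $\Sigma$ cancels the imbalance of each row, and $\Sigma'$ adds none. Thus

$$\int g\big(Y(w)-X(z)\big)\,\kappa(z,dw)=0\quad\text{for almost every }z.$$

Set $q_{ij}=\kappa(X^{-1}(i)\times Y^{-1}(j))$. Its column sums are 1, its row sums are 0 or 1, and (7) holds. On the support of $\kappa$, we have $|Y(w)-X(z)|\le2\rho(z)\le\sqrt n/8$. This gives the length and cost bounds. $\blacksquare$

### 5.3 Outlay of the BS

Fix $\delta$ as in Lemma 4. We measure the unevenness of the destinations as follows. Starting from $T$, subdivide a dyadic square whenever each of its four children has between $1-\delta$ and $1+\delta$ destinations per unit area. Let

$$\mathcal Z=\sum_{\text{final }Q}\mathrm{side}(Q)^{p+2}.$$

Each final square contains a destination, and so has area at least $1/(1+\delta)$. Hence $\mathcal Z\ge cn$.

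**Theorem 5.** *Let $p>2$. For every placement of the destinations and of $R\ge n$ relays, the outlay of the auction in Fig. 1, averaged over its lottery, is at most $C(\mathrm{OPT}+\mathcal Z)$. For uniform random destinations, $\mathbb E\mathcal Z\le Cn$. Consequently, in the random network with $0\le k\le n$, the expected outlay is at most $C\,V(k)$.*

*Proof.* On each final square, let $\lambda$ be uniform, with mass equal to the number of destinations in that square. Its density lies in $[1-\delta,1+\delta]$.

Let $Y$ be an optimal transport, for the cost $|\cdot|^p$, from $\lambda$ to unit masses at the destinations. Let $X$ be an optimal transport from $\lambda$ to the $n$ relays of a minimum-cost assignment. Since $\lambda$ has no atoms and the targets are finite, both can be taken to be maps. Put

$$d(z)=\max\big(|X(z)-z|,\ |Y(z)-z|\big).$$

We can move $\lambda$ to the destinations within the final squares, and then move on along the assignment. Therefore

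$$\int d^p\,dz\le C(\mathrm{OPT}+\mathcal Z).\tag{11}$$

We next show that large values of $d$ are not isolated. By duality, after a change on a null set, $Y(z)$ minimizes $|z-y_j|^p-a_j$ over $j$, for suitable numbers $a_j$. Hence, for all $z$ and $w$,

$$|w-Y(w)|^p+|z-Y(z)|^p\le|w-Y(z)|^p+|z-Y(w)|^p.\tag{12}$$

The same holds for $X$. Fix $w$ with $r=d(w)>0$, and suppose without loss of generality that $r=|Y(w)-w|$. Let $z$ be within $r/10$ of the midpoint of $w$ and $Y(w)$. If $|Y(z)-z|<r/10$, the right side of (12) is at most $(0.7^p+0.6^p)r^p<r^p$, which is impossible. So $d\ge r/10$ on a disc of radius $r/10$ that lies within distance $r$ of $w$.

Define

$$\rho(z)=\max\Big(1,\ \sup_w\big[d(w)/\delta-\delta|z-w|\big]\Big).$$

This function is $\delta$-Lipschitz, and $d\le\delta\rho$. If $\rho(z)>1$, choose $w$ for which the bracket is at least $\rho(z)/2$. Then $d(w)\ge\delta\rho(z)/2$ and $|z-w|\le d(w)/\delta^2$. By the previous paragraph, the average of $d$ over the ball of radius $2d(w)/\delta^2$ about $z$ is at least $c\rho(z)$. The Hardy-Littlewood maximal inequality and (11) now give

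$$\int\rho^p\,dz\le n+C\int d^p\,dz\le C(\mathrm{OPT}+\mathcal Z).$$

If $\max\rho\le\sqrt n/16$, Lemma 4 gives a balanced plan with no direct service and cost at most $C\int\rho^p$. Otherwise, the Lipschitz bound gives $\rho\ge\sqrt n/32$ everywhere, and the zero plan has outlay $nH\le32^p\int\rho^p$. Step 2 of the auction minimizes the outlay, so the first claim follows.

For random destinations, Chernoff's bound shows that a square of side $s$ is final with probability at most $8e^{-cs^2}$. Summing over dyadic sides gives $\mathbb E\mathcal Z\le8n\sum_s s^pe^{-cs^2}\le Cn$. The last claim follows from (1). $\blacksquare$

**Remark 2.** Let $p>2$, and suppose that the valuations $\alpha_i\in[1,\bar\alpha]$ are private as well. A polylogarithmic outlay per destination is still possible, provided that the BS can require and verify an additional expenditure of power.

For any fixed $b$, with probability $1-O(n^{-b})$, Lebesgue measure on $T$ can be transported to $n$ uniform points with all displacements $O((\log n)^{3/4})$ [20], [21]. On this event, for large $n$, Lemma 4 with constant $\rho$ gives a balanced plan that serves every destination and has links of length at most $r=C(\log n)^{3/4}$.

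Restrict step 2 to such links, and minimize direct service. Require each relay to top up its reported link power, or zero if it is unmatched, to $r^p$, and pay it $\bar\alpha r^p$. By the proof of Theorem 4, its expected cost is at least $\alpha_ir^p$, with equality when it is truthful. So the auction is truthful in expectation and IR. Taking $b\ge p/2$, its expected outlay is $O(n(\log n)^{3p/4})$.

## 6 Comparison of the Proposed Auction with the VCG Auction

The table gives expected amounts per destination, for $\alpha_i=1$ and $1\le k\le n$.

| | $p=2$ | $p>2$ |
|---|---|---|
| Minimum cost | $\Theta(\log 2L)$ | $\Theta((\log 2L)^{p/2})$ |
| VCG auction | $\Omega(L)$; asymptotic to $n/(\pi k)$ at almost every scale $k\ge\sqrt n$ | $\Omega(L^\theta(\log 2L)^{p/2})$ |
| Best truthful, IR auction, with lotteries allowed | $\Omega(L)$ | $\Theta((\log 2L)^{p/2})$, attained by Fig. 1 |

For example, let $k=\lceil n^a\rceil$ with $0\le a<1$. At the exponent $p=3.3$ used in [1], the VCG auction pays at least a positive power of $n$ per destination. The proposed auction spends $O((\log n)^{1.65})$. At $p=2$, every truthful, IR auction spends $\Omega(n^{\min(1/2,\,1-a)})$ per destination. Thus, in such networks, faster attenuation makes truthful relay selection asymptotically cheaper.

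The difference comes from a conservation law. For $p=2$, the function $g$ is linear. When two nearby relays exchange parts of their lotteries, the sum of their imbalances in (7) does not change, and the matrix $\Gamma$ in Lemma 4 is singular. For $p>2$, an exchange can remove one relay's imbalance without passing it to the other.

## 7 Conclusions

We studied relay selection in random networks on a torus, with pure path loss and private relay positions. The VCG auction overpays by at least a power of $L$ for every $p\ge2$. For $p=2$, we found its leading constant at almost every scale $k\in[\sqrt n,n]$, and showed that at those scales no truthful, IR auction improves on it by more than a constant factor. For $p>2$, balanced lotteries bring the expected outlay within a constant factor of the minimum cost.

Three questions remain open. We have not proved the upper bound $(1+o(1))n^2/(\pi k)$ at every scale, nor found the exact power of $L$ in the VCG payment for $p>2$. We also do not know whether a deterministic truthful auction can match Theorem 5.
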